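# CONSISTENT HAND-EYE CALIBRATION AND A CHARACTERIZATION OF THE DUAL QUATERNION MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** In hand-eye calibration, the motions of both the gripper and the camera are measured with error. We ask when more measurements lead to the true calibration. Given the state of the system, the two errors are independent and have mean zero, but their laws are unknown and may change with the motion. We assume nonparallel rotation axes, finite second moments, and bounds on the rotation angles of motions and errors that add up to $\pi$.

The answer depends on the coordinates in which the mean is taken. We find it for all smooth charts whose rotation coordinates depend only on the rotation and whose translation coordinates are linear in the translation. A consistent estimator exists for exactly two explicit families of charts. If the zero-mean condition must respect inversion, or changes of frame, only the vector part of the unit dual quaternion remains. With exponential coordinates or Euler angles, two different calibrations can produce the same law of measurements, however small the errors are.

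For errors of mean zero in the dual quaternion sense, we prove three further results. The usual dual quaternion least squares model is inconsistent, for every translation but one, whenever rotation errors are present. A closed-form estimator is consistent and asymptotically normal. Under a nonsingularity condition, one correction step attains the local asymptotic minimax bound.

**Key words:** *hand-eye calibration, unit dual quaternion, errors in variables, identifiability, consistency, asymptotic efficiency*

**Mathematics Subject Classification:** *62F12, 62R30, 70B15, 90C90*

## 1 Introduction

Hamilton's quaternions describe rotations of space, and Clifford's dual quaternions describe rigid motions. A unit quaternion $q=q_0+\vec q$ rotates a vector by $R_qv=qv\bar q$. The motion with this rotation and with translation $2s$ is the unit dual quaternion
$$\breve q=(1+\epsilon s)q,\qquad \epsilon^2=0 .$$

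A standard application is to find the fixed transformation $\breve x$ between a robot gripper and a camera attached to it. Corresponding motions of the two devices satisfy the equation $AX=XB$ of Shiu and Ahmad [18] and Tsai and Lenz [19], that is,
$$\breve a_i\breve x=\breve x\breve b_i,\qquad i=1,\dots,m. \tag{1.1}$$
Measured motions satisfy (1.1) only approximately. It is common to treat dual quaternions as vectors in $\mathbb R^8$ and solve
$$\min\ \sum_{i=1}^m\|\breve a_i\breve z-\breve z\breve b_i\|_2^2\qquad\text{s.t. }\breve z\text{ is a unit dual quaternion}. \tag{1.2}$$

The computational side is well developed. Closed-form methods for (1.1) were given by Park and Martin [16], Horaud and Dornaika [11], Daniilidis [6], and Condurache and Burlacu [5]. Li, Chen and Li [13] computed the projection onto the unit dual quaternions and used it in a proximal linearized algorithm for (1.2). Li, Cui and Xie [14] treated the remaining cases of the projection. Dekel, Härenstam-Nielsen and Caccamo [7] found the global minimizer of (1.2) by a one-dimensional convex search. Chen, Ling, Qi and Yan [4] minimized a dual-valued norm and then fitted the translation by least squares.

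Statistical treatments usually specify the error law. Brookshire and Teller [2] derived a maximum likelihood estimator and a Cramér–Rao bound from a Lie algebra noise model. Nguyen and Pham [15] propagated given Gaussian covariances to first order. Ha [9] developed likelihood models for the related equation $AX=YB$. However, the errors of a robot depend on its configuration, those of a camera depend on the view, and neither law is usually known. We know of no result that decides whether $\breve x$ can then be recovered as $m\to\infty$.

This paper answers that question for the model of Definition 2.2. Rigid motions do not form a vector space, so the statement that an error has mean zero refers to a chart. We consider all smooth charts $(\rho(q),\tau(q,s))$ with $\tau$ linear in $s$.

**The main result (Theorem 6.1) is that a consistent estimator exists if and only if**, near the identity and up to a constant linear map, $\rho(q)=\vec q$ and
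$$\tau(q,s)=(q_0+k\cdot\vec q\,)\,s+\gamma\,s\times\vec q \tag{1.3}$$
or
$$\tau(q,s)=q_0s+s\times\vec q+(s\cdot\vec q\,)\,k \tag{1.4}$$
for some $k\in\mathbb R^3$ and $\gamma\in\mathbb R$. The two families meet at $k=0$, $\gamma=1$, where the chart is the vector part of $\breve q$. This is their only member whose zero-mean condition respects inversion or changes of frame (Corollary 6.5). In this sense, consistency forces the use of dual quaternions. The negative half of the theorem uses error laws that vary with the motion, and it does not bound the size of the ambiguity from below.

For the dual quaternion chart we go further.

- First, in the presence of rotation errors, the stationary points of (1.2) stay away from the true calibration, except for one value of its translation (Theorem 3.1). Solving (1.2) globally does not help.
- Second, one singular value decomposition and one $3\times3$ linear system give a consistent estimator with error of order $m^{-1/2}$ (Theorem 4.1).
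- Finally, the model has exactly twelve linearly independent unbiased estimating functions. When their covariance is nonsingular, they yield an asymptotically efficient estimator (Theorem 7.2).

Several ingredients are borrowed. The bias in Theorem 3.1 is a form of the attenuation known in measurement error models [8]. Algorithm 1 transfers the classical alignment of rotation axes [11, 16] to dual numbers, in the spirit of [5], and we claim only its analysis. The frame invariance of dual quaternion averages was used by Kavan et al. [12]. Studying the functions that annihilate every component of a mixture is the idea of functional differencing [1]. Section 7 uses Hansen's moment estimator [10] and Chamberlain's reduction to finite supports [3].

Section 2 sets up the model. Sections 3 and 4 treat least squares and the consistent estimators. Section 5 studies unbiased functions, which give the classification in Section 6 and the efficiency bound in Section 7. Section 8 concludes.

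## 2 Preliminary on Dual Quaternions and Measurement Errors

We identify $\mathbb R^3$ with the pure quaternions and write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product on the quaternions $\mathbb H$. The scalar and vector parts of $\breve q=q+\epsilon q'$ are
$$\operatorname{Sc}\breve q=q_0+\epsilon q_0',\qquad \operatorname{Vec}\breve q=\vec q+\epsilon\vec q\,'\in\mathbb R^6 .$$
Dropping a breve gives the real part. Let $\Omega$ be the group of unit dual quaternions and put $[q,s]:=(1+\epsilon s)q$. Then $[p,s][q,u]=[pq,s+R_pu]$, and inversion in $\Omega$ is conjugation. For $\breve x=[x,y]$, the map $\xi\mapsto\breve x\xi\breve x^{-1}$ on $\mathbb R^6$ is
$$\operatorname{Ad}_{\breve x}=T\begin{pmatrix}R_x&0\\0&R_x\end{pmatrix},\qquad T=\begin{pmatrix}I&0\\Y&I\end{pmatrix},\qquad Yv=2y\times v. \tag{2.1}$$
We regard $\breve x$ and $-\breve x$ as the same calibration.

**Definition 2.1.** A *chart* is a smooth map
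$$\psi([q,s])=(\rho(q),\tau(q,s))\in\mathbb R^6,\qquad \tau(q,s)=M(q)s,$$
defined for $q$ near $1$, with $\rho(q)=\vec q+O(|\vec q\,|^2)$ and $M(1)=I$.

The last two conditions are a normalization, since a constant invertible matrix does not affect the equation $\mathbb E\psi=0$. After this normalization, exponential coordinates, Euler angles with the translation vector, and Cayley coordinates are charts. So is $\psi=\operatorname{Vec}$, for which $\rho=\vec q$ and $\tau=q_0s+s\times\vec q$.

Fix $\theta_0\in(0,\pi)$ and let $O=\{\breve r\in\Omega:r_0>\cos(\theta_0/2)\}$. Let $U$ be an open neighborhood of $1$ in the domain of $\psi$ on which $q_0>\sin(\theta_0/2)$. Thus elements of $O$ rotate by less than $\theta_0$, and elements of $U$ by less than $\pi-\theta_0$. Write $\breve r^x:=\breve x^{-1}\breve r\breve x$.

**Definition 2.2.** A *$\psi$-experiment* with calibration $\breve x$ consists of a random state $\omega$, a motion $\breve r=\breve r(\omega)\in O$, and errors $\breve n,\breve e\in U$. Given $\omega$, the errors are independent and
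$$\mathbb E[\psi(\breve n)\mid\omega]=\mathbb E[\psi(\breve e)\mid\omega]=0 .$$
The translations of $\breve r,\breve n,\breve e$ have finite second moments. The data are $m$ independent copies of
$$\breve a=\breve r\breve n,\qquad \breve b=\breve r^x\breve e .$$
The experiment is *nondegenerate* if no line through the origin contains $\vec r$ almost surely.

Nondegeneracy is the usual requirement of nonparallel axes. The bounds on the angles give $a_0,b_0>0$, so the measured matrices determine $\breve a$ and $\breve b$. The next lemma shows that Vec-experiments arise naturally.

**Lemma 2.3.** *Let $\breve n_1,\dots,\breve n_l\in\Omega$ be independent and integrable, with $\mathbb E\operatorname{Vec}\breve n_j=0$. The last condition holds whenever $\breve n_j$ and $\breve n_j^{-1}$ have the same law. For fixed $\breve g_0,\dots,\breve g_l\in\Omega$,*
$$\breve g_0\breve n_1\breve g_1\cdots\breve n_l\breve g_l=\breve g_0\cdots\breve g_l\,\breve n\qquad\text{with }\ \mathbb E\operatorname{Vec}\breve n=0 .$$

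*Proof.* Inversion changes the sign of the vector part. The condition on $\breve n_j$ says that $\mathbb E\breve n_j$ is a dual number, and dual numbers commute with all dual quaternions. Hence $\mathbb E\breve n=\prod_j\mathbb E\breve n_j$. □

For example, independent symmetric errors in the joints of a serial robot produce a gripper error of this kind, with a law that depends on the configuration. The same holds for independent symmetric perturbations of Euler angles and translations, on either side of the motion.

In a Vec-experiment there are dual numbers $\breve\nu(\omega),\breve\mu(\omega)$ with
$$\mathbb E[\breve a\mid\omega]=\breve\nu\,\breve r,\qquad \mathbb E[\breve x\breve b\breve x^{-1}\mid\omega]=\breve\mu\,\breve r . \tag{2.2}$$
Their real parts $\nu=\mathbb E[n_0\mid\omega]$ and $\mu=\mathbb E[e_0\mid\omega]$ lie in $(0,1]$. The real parts of (2.2) hold for every chart with $\rho=\vec q$. In a nondegenerate experiment,
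$$K:=\mathbb E\big[\nu\mu\,(|\vec r\,|^2I-\vec r\,\vec r^{\,\top})\big]\ \text{ is positive definite}. \tag{2.3}$$
We also use the rotated camera measurement. For $\breve x=[x,y]$, $\breve r=[r,s_r]$ and $\breve e_x:=x\breve e\bar x$, it is
$$\breve c:=x\breve b\bar x=(1-\epsilon y)\breve r(1+\epsilon y)\,\breve e_x=[r,\ s_r+(R_r-I)y]\,\breve e_x . \tag{2.4}$$

## 3 Inconsistency of the Least Squares Model

**Theorem 3.1.** *Fix the law of $(\omega,\breve r,\breve n,\breve e)$ in a Vec-experiment, and suppose that $n=e=1$ does not hold almost surely. Fix the rotation $x$. For every $y\in\mathbb R^3$ except one, the calibration $[x,y]$ has a neighborhood which, almost surely, contains no stationary point of (1.2) for all large $m$. If motions and errors are pure rotations, the exception is $y=0$.*

*Proof.* Put $\breve z=[x,y+d]$. Only the dual part of $\breve a\breve z-\breve z\breve b$ depends on $d$. Right multiplication by $\bar x$ preserves its norm and, by (2.4), turns it into
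$$w+r(ny-ye_x)+r\big(nd-(R_r^\top d)e_x\big). \tag{3.1}$$
Here $w$ is the dual part of $\breve r(\breve n-\breve e_x)$, which does not depend on $y$ or $d$. Given $\omega$, the unit quaternions $n$ and $e_x$ are independent with means $\nu$ and $\mu$. Therefore
$$\mathbb E\big[\langle nd-(R_r^\top d)e_x,\ ny-ye_x\rangle\mid\omega\big]=(1-\nu\mu)\,d\cdot(I+R_r)y .$$
So the gradient in $d$ of the expected squared residual, at $d=0$, is
$$2(\Lambda y+v),\qquad \Lambda=\mathbb E[(1-\nu\mu)(I+R_r)].$$
The vector $v$ does not depend on $y$, and it vanishes if $w=0$.

We have $y\cdot(I+R_r)y\ge(1+\cos\theta_0)|y|^2$, and $\nu\mu<1$ with positive probability. Hence $\Lambda$ is invertible, and the gradient vanishes for exactly one $y$.

For any other $y$, the gradient with respect to the translation is bounded away from zero on a compact neighborhood of $[x,y]$. The objective of (1.2), divided by $m$, is a quadratic form whose matrix converges almost surely. Its gradient therefore converges uniformly on that neighborhood. □

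The proof uses only stationarity in the translation. It thus also covers every positive weighting of the dual residual, as in [7], and the patching step of [4].

**Example 3.2.** Let the motions be rotations by $\theta$ about uniformly distributed axes through the origin. Let both errors be symmetric pure rotations by the angle $\sigma$. Then $\nu\mu=\cos^2(\sigma/2)$ and $\mathbb ER_r=\lambda I$ with $\lambda=(1+2\cos\theta)/3$. By (3.1), the expected squared residual is a constant plus
$$2(1-\nu\mu)(1+\lambda)\,d\cdot y+2(1-\nu\mu\lambda)|d|^2 .$$
If the true rotation is supplied, the fitted translation converges to the true one multiplied by
$$\frac{(1+\nu\mu)(1-\lambda)}{2(1-\nu\mu\lambda)}\ \sim\ \frac{4\theta^2}{4\theta^2+3\sigma^2}\qquad(\theta,\sigma\to0).$$

## 4 A Consistent Algorithm

Replace the norm of $\mathbb R^8$ in (1.2) by the dual number obtained by multiplying each residual by its conjugate. Up to a constant, the objective becomes
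$$-2\sum_i\operatorname{Vec}\breve a_i\cdot\operatorname{Ad}_{\breve z}\operatorname{Vec}\breve b_i,$$
where dot and cross products are taken over the dual numbers. Both parts of this function are stationary exactly when
$$\sum_{i=1}^m\operatorname{Vec}\breve a_i\times\operatorname{Ad}_{\breve z}\operatorname{Vec}\breve b_i=0 . \tag{4.1}$$
Algorithm 1 solves the real part of (4.1) and then its dual part.

> **Algorithm 1** Closed-form calibration.
>
> 1. Find $\hat R\in\mathbb{SO}(3)$ maximizing $\sum_i\vec a_i\cdot R\,\vec b_i$, by a singular value decomposition.
> 2. Solve for $\hat t\in\mathbb R^3$ the linear system
> $$\sum_i\vec a_i\times(\hat t\times\hat R\vec b_i)=-\sum_i\big(\vec a_i^{\,\prime}\times\hat R\vec b_i+\vec a_i\times\hat R\vec b_i^{\,\prime}\big).$$
> 3. Return the motion with rotation $\hat R$ and translation $\hat t$.

**Theorem 4.1.** *In every nondegenerate Vec-experiment, Algorithm 1 is almost surely well defined for large $m$ and converges to the calibration. Its error, multiplied by $\sqrt m$, has a centered normal limit.*

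*Proof.* The output depends only on the sample means $S$ of $\vec a\,\vec b^{\top}$ and $S'$ of $\vec a^{\,\prime}\vec b^{\top}+\vec a\,\vec b^{\,\prime\top}$. These variables are square integrable. By (2.2), for every unit quaternion $z$,
$$\mathbb E[\vec a\cdot R_zR_x\vec b\,]=\mathbb E[\nu\mu\,\vec r\cdot R_z\vec r\,]=\mathbb E[\nu\mu|\vec r\,|^2]-2\vec z^{\,\top}K\vec z .$$
By (2.3), $R_x$ is the unique maximizer in step 1 when $S=\mathbb ES$, and the Hessian there is nonsingular. Compactness and the implicit function theorem show that $\hat R$ is a smooth function of $S$ near $\mathbb ES$.

At $(\mathbb ES,\mathbb ES')$, the matrix of step 2, divided by $m$, is $K$. The true translation solves this system, because (2.2) gives
$$\mathbb E[\operatorname{Vec}\breve a\times\operatorname{Ad}_{\breve x}\operatorname{Vec}\breve b\mid\omega]=\breve\nu\breve\mu\,\operatorname{Vec}\breve r\times\operatorname{Vec}\breve r=0 .$$
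So the output is a smooth function of $(S,S')$ near its mean, where it equals the calibration. The law of large numbers and the central limit theorem finish the proof. □

**Theorem 4.2.** *Suppose that $\rho=\vec q$ and that $\tau$ is given by (1.3) or (1.4). Then some estimator has the properties stated in Theorem 4.1 in every nondegenerate $\psi$-experiment.*

*Proof.* Step 1 uses only the real parts of (2.2), so it still recovers $x$. The error $\breve e_x$ in (2.4) has mean zero in the chart obtained by replacing $k$ with $R_xk$. For (1.3) and (1.4), respectively, define
$$\Phi_k([q,s],p)=\langle q,p(1+k)\rangle s+\gamma\,s\times\operatorname{Vec}(q\bar p),$$
$$\Phi_k([q,s],p)=\operatorname{Vec}(\bar psq)-\operatorname{Sc}(\bar psq)\,k .$$
Both are linear in $p\in\mathbb H$. At $(\breve r\breve n,r)$ their values are
$$(n_0+k\cdot\vec n)s_r+\gamma\,s_r\times R_r\vec n+R_r\tau(\breve n),\qquad \tau(n,R_r^\top s_r)+\tau(\breve n).$$
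Hence $\mathbb E[\Phi_k(\breve a,c)\mid\omega]$ is $\nu\mu s_r$ in the first case and $\nu\mu R_r^\top s_r$ in the second. The same computation applies to (2.4). With $K_1=\mathbb E[\nu\mu(I-R_r)]$, the expectation
$$\mathbb E\big[\Phi_{R_xk}(\breve c,a)-\Phi_k(\breve a,c)\big]$$
therefore equals $-K_1y$ in the first case and $K_1^\top y$ in the second.

The matrix $K_1$ is invertible, since its symmetric part is $2K$. It is also observable, since $K_1v=\mathbb E[\langle a,c\rangle v-\operatorname{Vec}(av\bar c)]$. Thus $y$ is again a smooth function of finitely many means of square integrable functions of the data. □

We shall need the twelve functions
$$g(\breve a,\breve b;\breve z)=\big(\operatorname{Vec}(\breve u^{-1}\breve a),\ \operatorname{Vec}(\breve a\breve u^{-1})\big)\in\mathbb R^{12},\qquad \breve u=\breve z\breve b\breve z^{-1}. \tag{4.2}$$
By (2.2), they have mean zero at $\breve z=\breve x$ in every Vec-experiment. Their six real parts involve no translation, and have mean zero at $\breve z=\breve x$ whenever $\rho=\vec q$.

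The twelve functions are linearly independent on every open subset of $\Omega\times\Omega$. Indeed, a linear relation would hold everywhere by analyticity. Putting $\breve a=\breve u\exp(t\xi)$ and differentiating gives $\ell_1(\xi)+\ell_2(\operatorname{Ad}_{\breve u}\xi)=0$ for its two linear forms $\ell_1,\ell_2$. So $\ell_2$ is invariant under rotations, and $\ell_1=\ell_2=0$.

## 5 Unbiased Functions

Fix a chart $\psi$ and a calibration $\breve x$. All measures in this section are finitely supported and may be signed. A measure $\alpha$ on $\breve rU$ is *centered at* $\breve r$ if $\int\psi(\breve r^{-1}\breve a)\,d\alpha=0$.

An *atom* with motion $\breve r\in O$ is a product $\alpha\otimes\beta$ of probability measures centered at $\breve r$ and $\breve r^x$. A finite mixture of atoms is the law of $(\breve a,\breve b)$ in an experiment, whose state is the label of the atom.

An atom is *regular* if, in each factor, the values of $\psi$ on the errors span $\mathbb R^6$. A regular atom can be moved continuously with $\breve r$ and $\breve x$ without changing its support: adjust six weights in each factor and renormalize. We write $\pi(\breve z)$ for the atom $\pi$ moved to a nearby calibration $\breve z$, with the same motion.

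Let $\Delta=\{(\breve r\breve n,\breve r^x\breve e):\breve r\in O,\ \breve n,\breve e\in U\}$. The space of *unbiased functions* is
$$V(\breve x)=\Big\{h:\Delta\to\mathbb R\ \Big|\ \int h\,d\pi=0\text{ for every atom }\pi\Big\}.$$
No regularity of $h$ is assumed.

Choose a set $Z_0\subset U$ of seven points whose images under $\psi$ are the vertices of a simplex with $0$ in its interior. Every finite set $Z$ with $Z_0\subset Z\subset U$ carries a strictly positive measure centered at $1$. Such measures span all centered measures on $Z$. In particular, unbiased functions also annihilate products of centered signed measures.

For $\xi\in\mathbb R^6$ put $D_\xi f(\breve n)=\frac{d}{dt}f(\exp(t\xi)\breve n)\big|_{t=0}$. Define
$$J(\breve n)\xi=D_\xi\psi(\breve n),\qquad J_\alpha=\int J\,d\alpha,\qquad \mathcal J=\{J_\alpha:\alpha\text{ centered at }1\}.$$
The linear space $\mathcal J$ contains $J(1)=I$. We take $Z_0$ so close to $1$ that $J_{\alpha_0}$ is invertible, where $\alpha_0$ is the centered probability measure on $Z_0$.

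**Lemma 5.1.** *The space $V(\breve x)$ has finite dimension, and its elements are determined by their values on $U\times U$. Every finite subset of $\Delta$ lies in a finite set $F\subset\Delta$ with two properties. Restriction to $F$ is injective on $V(\breve x)$, and $F$ supports*
$$l=|F|-\dim V(\breve x)$$
*linearly independent regular atoms $\pi_1,\dots,\pi_l$.*

*Proof.* A *box* at $\breve r\in O$ is a set $\breve rZ\times\breve r^xZ$ with $Z$ finite and $Z_0\subset Z\subset U$. Its *core* is $\breve rZ_0\times\breve r^xZ_0$. For a finite union $F$ of boxes, let $V_F$ be the space of functions on $F$ that annihilate all regular atoms supported in $F$.

We claim that if $h\in V_F$ vanishes on the core of one of these boxes, then it vanishes on the box. For $\breve u$ near $\breve r$, the function $h$ annihilates every product $\alpha\otimes\beta$ on the box whose factors are centered at $\breve u$ and $\breve u^x$.

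Let $\beta_{\breve u}$ be the probability measure on $\breve r^xZ_0$ centered at $\breve u^x$. Differentiating its centering equation along $\breve u^x=\breve r^x\exp(t\xi)$ gives
$$\int\psi\big((\breve r^x)^{-1}\breve b\big)\,d\dot\beta=J_{\alpha_0}\xi .$$
These derivatives and $\beta_{\breve r}$ span a space of dimension seven. So the measures $\beta_{\breve u}$ span all measures on $\breve r^xZ_0$. The same holds in the first factor.

For $\breve a\in\breve rZ$, the point mass $\delta_{\breve a}$ can be centered at $\breve u$ by adding a measure on $\breve rZ_0$. Hence $\int h(\breve a,\cdot)\,d\beta_{\breve u}=0$, and $h$ vanishes on $\breve rZ\times\breve r^xZ_0$. Now center $\delta_{\breve b}$ in the same way, for $\breve b\in\breve r^xZ$. Then $h(\cdot,\breve b)$ annihilates every measure on $\breve rZ$ centered at a point near $\breve r$. These span all measures on $\breve rZ$, which proves the claim.

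Call $F$ *rigid* if it is the union of a finite sequence of boxes such that the first is at $1$ and the core of each later box lies in an earlier one. For rigid $F$, the claim shows that elements of $V_F$ are determined by their values on $Z_0\times Z_0$.

Finite unions of rigid sets are rigid. Every box lies in a rigid set. Indeed, $O$ is connected, so we can join $1$ to $\breve r$ by small steps $\breve r_{j+1}=\breve r_j\breve g_j$. At $\breve r_j$ we use the box with $Z=Z_0\cup\breve g_jZ_0\cup\breve g_j^xZ_0$.

Among rigid sets containing the given finite set, choose $F$ with $\dim V_F$ minimal. For rigid $F'\supset F$, the restriction $V_{F'}\to V_F$ is injective, and hence bijective. So each element of $V_F$ extends uniquely and compatibly to all of $\Delta$. The extension is unbiased, because every atom is a linear combination of regular atoms in a box. Thus restriction is an isomorphism $V(\breve x)\to V_F$. Take for $\pi_1,\dots,\pi_l$ a maximal independent set of regular atoms supported in $F$. □

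Next we find the local form of an unbiased function. Put $\varphi=\operatorname{Ad}_{\breve x}\psi$, and write $J^x=\operatorname{Ad}_{\breve x}J\operatorname{Ad}_{\breve x}^{-1}$ for any matrix $J$. We repeatedly use an elementary fact: a function on $U$ that annihilates every measure centered at $1$ is a linear combination of the components of $\psi$.

**Lemma 5.2.** *Let $h\in V(\breve x)$. For each $\breve r\in O$ there is a vector $p_{\breve r}\in\mathbb R^6$, depending linearly on $h$, such that*
$$h(\breve r\breve n,\breve r^x)=p_{\breve r}\cdot\psi(\breve n),\qquad h(\breve r,\breve r^x\breve e)=-p_{\breve r}\cdot\varphi(\breve e)\qquad(\breve n,\breve e\in U). \tag{5.1}$$
*With $p=p_1$, there is a constant matrix $Q$ such that on $U\times U$*
$$h(\breve n,\breve e)=p\cdot\big(J(\breve e)^x\psi(\breve n)-J(\breve n)\varphi(\breve e)\big)+\psi(\breve n)^\top Q\,\varphi(\breve e). \tag{5.2}$$
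*Moreover:*

*(a) $p^\top(J_1J_2^x-J_2^xJ_1)=0$ for all $J_1,J_2\in\mathcal J$.*

*(b) If $p=0$, then $Q$, $QJ$ and $QJ^x$ are skew-symmetric for all $J\in\mathcal J$.*

*Proof.* Choose measures $\sigma_1,\dots,\sigma_6$ on $U$ with $\int\psi_i\,d\sigma_j=\delta_{ij}$. Then $\delta_{\breve n}-\sum_j\psi_j(\breve n)\sigma_j$ is centered at $1$. Integrating $h$ against a product of two such measures shows that
$$h(\breve n,\breve e)=\psi(\breve n)\cdot u(\breve e)+v(\breve n)\cdot\varphi(\breve e)$$
for some functions $u,v:U\to\mathbb R^6$.

Let $\alpha,\beta$ be centered at $1$. By adding small combinations of the $\sigma_j$, we obtain measures $\alpha_t,\beta_t$ centered at $\exp(t\xi)$ and $\exp(t\xi)^x$. They depend smoothly on $t$, and
$$\int\psi\,d\alpha_t=tJ_\alpha\xi+O(t^2),\qquad \int\varphi\,d\beta_t=tJ_\beta^x\xi+O(t^2). \tag{5.3}$$
The term of order $t$ in $\int h\,d(\alpha_t\otimes\beta_t)=0$ gives
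$$J_\alpha\xi\cdot\int u\,d\beta+J_\beta^x\xi\cdot\int v\,d\alpha=0 . \tag{5.4}$$

Taking $\alpha=\beta=\delta_1$ yields $u(1)=-v(1)=:p$. This proves (5.1) at $1$, and the same argument works at every $\breve r$. Taking only one of the measures to be $\delta_1$ yields
$$\int u\,d\beta=(J_\beta^x)^\top p,\qquad \int v\,d\alpha=-J_\alpha^\top p .$$
So $u-(J^x)^\top p$ and $v+J^\top p$ are linear in $\psi$, which gives (5.2). Substitution in (5.4) gives (a).

If $p=0$, then (5.2), (5.3) and the term of order $t^2$ give $(J_\alpha\xi)^\top QJ^x_\beta\xi=0$. Taking $\delta_1$ for both measures, and then for one of them, gives (b). □

Both lemmas hold, with the same proofs, for the group of unit quaternions and the chart $\rho$, with dimension three in place of six. We write $V_{\rm rot}(x)$ for the resulting space. Its atoms are atoms of $\psi$-experiments in which all translations vanish.

## 6 Charts That Admit a Consistent Estimator

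**Theorem 6.1.** *For a chart $\psi$ and any $\theta_0\in(0,\pi)$, the following are equivalent.*

*(i) For some $U$, there is a sequence of estimators that converges in probability to the calibration in every nondegenerate $\psi$-experiment.*

*(ii) For some $U$, any two nondegenerate $\psi$-experiments with the same law of $(\breve a,\breve b)$ have the same calibration.*

*(iii) For $q$ near $1$, we have $\rho(q)=\vec q$, and $\tau$ has the form (1.3) or (1.4).*

*Suppose that (iii) fails. Fix any $U$, any $\delta>0$, and any nondegenerate finitely supported law of pure rotations in $O$. Then two nondegenerate $\psi$-experiments have different calibrations and the same law of $(\breve a,\breve b)$. In both, the state is the motion itself, and its law is within $\delta$ of the given law in total variation.*

The last assertion shows that the failure is not caused by nearly parallel axes. We prove the theorem through three lemmas.

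**Lemma 6.2.** *The two experiments in the last assertion of Theorem 6.1 exist in each of the following cases.*

*(a) $\dim V_{\rm rot}(x)\le2$ for some $x$.*

*(b) $\rho=\vec q$ on $U$, and $\dim V(\breve x)\le8$ for some $\breve x$.*

*Proof.* Let $P_0$ be the mixture of regular atoms in which the motion has the given law and both errors have law $\alpha_0$. Apply Lemma 5.1 to its support, using the rotation version in case (a). By moving $\pi_1,\dots,\pi_l$ slightly, we may assume that their motions differ from each other and from those of $P_0$. Consider the continuous map
$$(\breve z,\lambda)\longmapsto P_0(\breve z)+\sum_{j=1}^l\lambda_j\pi_j(\breve z),\qquad 0<\lambda_j<\delta/l,$$
with values in the measures on $F$. For fixed $\breve z$ near $\breve x$, it is injective in $\lambda$.

In case (a), let $\breve z$ range over the rotations near $x$. The domain has dimension $3+l>|F|$.

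In case (b), vary only the translation of $\breve x$. The domain has dimension $3+l\ge|F|-5$. All values of the map annihilate the six real parts of (4.2). These do not depend on the translation, and they are independent on $F$ by Lemma 5.1. So the values lie in a fixed space of dimension $|F|-6$.

In both cases, Brouwer's theorem on invariance of domain shows that the map is not injective. Two points with the same image must have different calibrations. Dividing the common measure by its mass gives the two experiments. Their motion laws are within $\delta$ of the given law and dominate a positive multiple of it, so they are nondegenerate. □

**Lemma 6.3.** *If $\dim V_{\rm rot}(x)\ge3$ for all $x$, then $\rho(q)=\vec q$ near $1$.*

*Proof.* Here $\mathcal J$ consists of $3\times3$ matrices, and $J^x=R_xJR_x^\top$. We first show that they are all scalar. Suppose that $J\in\mathcal J$ is not.

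The matrices $J^x$ span a rotation-invariant space. It contains all skew-symmetric matrices or all traceless symmetric matrices, so it is not commutative. Hence $JJ^x\ne J^xJ$ for some $x$, and by analyticity for an open dense set of $x$.

For such $x$, Lemma 5.2(a) confines $p$ to a proper subspace of $\mathbb R^3$. Some nonzero $h\in V_{\rm rot}(x)$ therefore has $p=0$. By Lemmas 5.1 and 5.2(b), its matrix $Q$ is nonzero and skew-symmetric, and so has rank two.

The matrix $QJ$ is skew-symmetric, and its range lies in that of $Q$. Hence $QJ=cQ$ for some $c$. Thus $J-cI$ has rank one, with range $\ker Q$. At most one $c$ makes $J-cI$ of rank one, so this line is determined by $J$. The same argument for $J^x$ shows that $R_x$ preserves this line. That cannot hold for a dense set of $x$.

So $\mathcal J=\mathbb RI$. With $c(q)=\frac13\operatorname{tr}J(q)$, it follows that
$$D_\eta\rho=c\,\eta+\Gamma_\eta\rho\qquad(\eta\in\mathbb R^3)$$
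for constant matrices $\Gamma_\eta$. Let $E$ be the span of $c,\rho_1,\rho_2,\rho_3$. It has dimension four, since $c(1)=1$. Apply the identity $[D_\eta,D_\xi]=-D_{[\eta,\xi]}$ to $\rho$. It shows that $(D_\eta c)\xi-(D_\xi c)\eta$ has components in $E$. Taking $\eta,\xi$ independent gives $D_\eta c\in E$.

Thus $E$ is a real representation of $\mathfrak{su}(2)$ of dimension four. It is trivial, or $\mathbb R\oplus\mathbb R^3$, or $\mathbb H$. In the first two cases, every vector of the dual representation is annihilated by some $\eta\ne0$. For evaluation at $1$, this contradicts $D_\eta\rho(1)=\eta$.

Hence $E\cong\mathbb H$. Near $1$, the functions in $E$ are matrix coefficients of this representation, so they are linear in $q$. The normalization of $\rho$ now gives $\rho=\vec q$. □

**Lemma 6.4.** *Let $U=\{[q,s]:q\in U_0,\ |s|<\delta_0\}$, with $\rho=\vec q$ on $U_0$. If $\dim V(\breve x)\ge9$ for all $\breve x$, then $\tau$ has the form (1.3) or (1.4).*

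*Proof.* Let $\mathcal T$ be the three-dimensional span of the components of $\tau$. Let $\mathcal L$ be the space of bilinear functions of $(q,s)\in\mathbb H\times\mathbb R^3$.

*Step 1: preparations.* For $\eta\in\mathbb R^3$ we have $D_\eta\vec q=q_0\eta+\eta\times\vec q$. For a centered measure $\alpha$, this gives
$$J_\alpha=\Big(\int q_0\,d\alpha\Big)I+\begin{pmatrix}0&0\\A_\alpha&C_\alpha\end{pmatrix},\qquad A_\alpha\eta=\int D_\eta\tau\,d\alpha,\quad C_\alpha=\int(M-q_0I)\,d\alpha .$$
Halving all translations keeps $\alpha$ centered, halves $A_\alpha$, and leaves the other terms unchanged. Hence $\mathcal J$ contains both
$$\begin{pmatrix}0&0\\A_\alpha&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0\\0&C_\alpha\end{pmatrix}.$$
For an unbiased function with $p=0$, write $Q=\left(\begin{smallmatrix}Q_1&N\\-N^\top&Q_2\end{smallmatrix}\right)$. By Lemma 5.2(b),
$$NC_\alpha=0,\qquad Q_2A_\alpha=0,\qquad NA_\alpha\text{ and }Q_2C_\alpha\text{ are skew-symmetric}. \tag{6.1}$$

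We also claim that
$$w^\top A_\alpha=w^\top C_\alpha=0\text{ for all }\alpha\quad\Longrightarrow\quad w=0 . \tag{6.2}$$
The condition on $C_\alpha$ makes $w^\top M(q)$ linear in $q$. So $f=w\cdot\tau$ lies in $\mathcal L$. The condition on $A_\alpha$ makes $D_\eta f$ a combination of the components of $\psi$. It vanishes at $s=0$, so $D_\eta f\in\mathcal T$.

Unit quaternions $u$ act orthogonally on $\mathcal L$ by $f\mapsto f(uq,R_us)$, and $-1$ acts as $-I$. For $|\eta|=1$, the operator $D_\eta$ on $\mathcal L$ is therefore skew-symmetric with $\exp(\pi D_\eta)=-I$. It has no real eigenvalue. If $f\ne0$, then $f,D_{\mathbf i}f,D_{\mathbf j}f,D_{\mathbf k}f$ are four independent elements of $\mathcal T$. This is impossible, and (6.2) follows.

*Step 2: $M$ is linear in $q$.* Suppose that $C=C_\alpha\ne0$ for some $\alpha$. Choose a rotation $x$ such that $CR_xC\neq0$ and, if $C$ has rank one, $R_x$ moves its range. Each condition holds on an open dense set. Put $C'=R_xCR_x^\top$, and choose $y$ with $CC'Y\ne0$.

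For $\breve x=[x,y]$ and $J=\operatorname{diag}(0,C)$, the lower left block of $JJ^x-J^xJ$ is $-CC'Y$. By Lemma 5.2(a), $p$ ranges over a space of dimension at most five. The functions with $p=0$ therefore form a space of dimension at least four. One of them has $(N,Q_2)\ne0$.

A skew-symmetric matrix of rank at most one is zero. If $N$ had rank one, (6.1) would thus give $NA_\alpha=NC_\alpha=0$ for all $\alpha$, contrary to (6.2). So a nonzero $N$ has rank two, and all $C_\alpha$ have range in the line $\ker N$. Then (6.1) gives $Q_2C_\alpha=Q_2A_\alpha=0$, and (6.2) gives $Q_2=0$. We have shown that
$$N\ne0\quad\Longrightarrow\quad Q_2=0\ \text{ and }\ \operatorname{range}C=\ker N\text{ is a line}.$$

By (2.1), the matrix $T^\top QT$ satisfies (6.1) with $A_\alpha,C_\alpha$ conjugated by $R_x$. Its right-hand blocks are $N'=N+Y^\top Q_2$ and $Q_2$. Hence
$$N'\ne0\quad\Longrightarrow\quad Q_2=0\ \text{ and }\ R_x\operatorname{range}C=\ker N'\text{ is a line}.$$
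If $N$ or $N'$ is nonzero, then $N=N'$, and $R_x$ preserves the range of the rank-one matrix $C$. We excluded this. So $N=N'=0$ and $Y^\top Q_2=0$. Since $Y$ has rank two, $Q_2$ has rank at most one and vanishes. This is a contradiction.

Thus all $C_\alpha$ vanish, $M$ is linear in $q$, and $\mathcal T\subset\mathcal L$.

*Step 3: reduction to trilinear forms.* Let $W(\tau)$ be the space of functions $w$ from the unit quaternions to $\mathbb R^3$ for which some trilinear form $\Theta$ on $\mathbb H\times\mathbb R^3\times\mathbb H$ satisfies
$$\Theta(rq,R_rs,r)=w(r)\cdot\tau(q,s)\qquad\text{for all }q,\ s\text{ and all unit }r. \tag{6.3}$$
Put $\tau^x(q,s)=R_x\tau(\bar xqx,R_x^\top s)$. We claim that
$$\dim\big(W(\tau)\cap W(\tau^x)\big)\ge3\qquad\text{for every rotation }x. \tag{6.4}$$

Take $\breve x=[x,0]$, and write $h\in V(\breve x)$ as a function of $\breve a$ and $\breve c=x\breve b\bar x$. In this variable, $\varphi$ becomes $(\vec q,\tau^x)$. By Step 2 and (5.2), near $(1,1)$ the function $h$ is bilinear in the quaternions $a,c$ and affine in each translation.

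For a pure rotation $r$ near $1$, let $w(r)$ consist of the last three entries of $p_r$. By (5.1), the parts of
$$h(r[q,s],r)\qquad\text{and}\qquad-h(r,r[q,s])$$
that are linear in $s$ equal $w(r)\cdot\tau(q,s)$ and $w(r)\cdot\tau^x(q,s)$. Both have the form of the left side of (6.3). By analyticity, $w$ extends to an element of $W(\tau)\cap W(\tau^x)$.

If $w=0$, only the first three entries of $p$ can be nonzero. If also $p=0$, then (5.2) and $w=0$ give $N=0$, while (6.1) and (6.2) give $Q_2=0$. Only the skew-symmetric block $Q_1$ remains. So the linear map $h\mapsto w$ has a kernel of dimension at most six, which proves (6.4).

*Step 4: decomposition.* Unit quaternions $u$ act on trilinear forms by $\Theta\mapsto\Theta(uq,R_us,ur)$ and on $W(\tau)$ by $w\mapsto w(ur)$. In (6.3), $\Theta$ and $w$ determine each other, and this correspondence respects the actions.

The maps $r\mapsto\lambda r\kappa$ identify $\mathbb H\otimes_{\mathbb R}\mathbb H$ with the real linear maps of $\mathbb H$. Hence every trilinear form can be written uniquely as
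$$\Theta(q,s,r)=\sum_{\kappa\in\{1,\mathbf i,\mathbf j,\mathbf k\}}\langle(B_\kappa s)\,r\kappa,\ q\rangle,\qquad B_\kappa\in\operatorname{Hom}(\mathbb R^3,\mathbb H).$$
The space $\operatorname{Hom}(\mathbb R^3,\mathbb H)$ is the sum of four absolutely irreducible representations. They consist of the multiples of $s\mapsto s$, the maps $s\mapsto v\cdot s$, the maps $s\mapsto v\times s$, and the traceless symmetric matrices. Only the second and third are isomorphic.

So on an irreducible space of trilinear forms, the left side of (6.3) has one of three shapes, with fixed quaternions $\kappa,\kappa'$:

1. a real multiple of $\langle s\kappa,q\rangle$;
2. $f_v:=\langle(v\cdot s)\kappa+(v\times s)\kappa',q\rangle$, where $v=R_r^\top v_0$ and $v_0$ ranges over $\mathbb R^3$;
3. $\langle(R_r^\top SR_rs)\kappa,q\rangle$, where $S$ ranges over the traceless symmetric matrices.

Type 3 cannot occur in $W(\tau)$, since it would give five independent elements of $\mathcal T$. Type 1 corresponds to constant functions $w$.

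Suppose first that $W(\tau)$ contains all constants. Then $w\cdot\tau=\langle s\kappa(w),q\rangle$, with $\kappa(w)$ linear in $w$. Setting $q=1$ gives $\kappa(w)=k\cdot w-w$ for some $k\in\mathbb R^3$. Expanding the product gives (1.4).

Otherwise, (6.4) shows that $W(\tau)$ and $W(\tau^x)$ share a subspace of type 2 for every $x$. For $(\kappa,\kappa')\neq0$, the map $v\mapsto f_v$ is injective, as one sees by taking $s=v$ and $s\perp v$. If its image lies in $\mathcal T$, then setting $q=1$ gives
$$f_v=(Lv)\cdot\tau,\qquad Lv=\kappa_0v-\vec\kappa^{\,\prime}\times v .$$
So $L$ is invertible, which forces $\kappa_0\ne0$. The pairs $(\kappa,\kappa')$ with image in $\mathcal T$ form a linear space, and $\kappa_0$ is therefore injective on it. Hence $W(\tau)$ has just one subspace of type 2. With $\kappa_0=1$, it is
$$\{r\mapsto LR_r^\top v_0:\ v_0\in\mathbb R^3\}.$$

For $\tau^x$, the matrix $L$ is replaced by $L^x=R_xLR_x^\top$. Equality of the two subspaces means that $L^{-1}L^x$ commutes with all rotations, so it is scalar. Both $L$ and $L^x$ have trace $3$, so $L=L^x$. As this holds for all $x$, we get $\vec\kappa^{\,\prime}=0$. Writing $\kappa=1+k$ and $\kappa'=\gamma$ gives (1.3). □

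*Proof of Theorem 6.1.* Theorem 4.2 shows that (iii) implies (i). Statement (i) implies (ii), because the law of an estimator depends only on the law of the data.

Suppose that (iii) fails, and fix $U$. If $\rho$ does not agree with $\vec q$ near $1$, Lemmas 6.3 and 6.2(a) give the two experiments. Otherwise, shrink $U$ to the form in Lemma 6.4 and use Lemmas 6.4 and 6.2(b). This proves the last assertion, and hence that (ii) fails. □

**Corollary 6.5.** *Suppose that, for errors near $1$, the condition $\mathbb E\psi(\breve n)=0$ is preserved by inversion, or by every change of frame $\breve n\mapsto\breve g\breve n\breve g^{-1}$. Then statement (i) of Theorem 6.1 holds if and only if $\psi=\operatorname{Vec}$ near $1$.*

*Proof.* Only necessity needs proof. By Theorem 6.1, $\psi=\operatorname{Vec}+(0,B(\vec q\,)s)$, with a matrix $B(\vec q\,)$ linear in $\vec q$. A map that preserves the zero-mean condition transforms $\psi$ by a constant matrix. This matrix is the differential of the map at $1$.

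For inversion, this gives $\psi(\breve q^{-1})=-\psi(\breve q)$. Since $\breve q^{-1}=[\bar q,-R_q^\top s]$, we get $B(\vec q\,)(I+R_q^\top)=0$. So $B=0$.

For changes of frame, it gives $\psi(\breve g\breve q\breve g^{-1})=\operatorname{Ad}_{\breve g}\psi(\breve q)$. Rotations $\breve g$ force $k=0$. Translations $\breve g$ force $B(\vec q\,)(I-R_q)=0$, and hence $\gamma=1$ in (1.3). □

**Example 6.6.** For a rotation by $\theta$ about a coordinate axis, (iii) requires the rotation coordinate $\sin(\theta/2)$. Exponential coordinates and Euler angles give $\theta/2$. Cayley coordinates give $\tan(\theta/2)$, and the skew-symmetric part of the rotation matrix gives $\frac12\sin\theta$. None of these charts admits a consistent estimator. Neither does the chart $(\vec q,s)$, which averages quaternions and translations separately.

## 7 An Efficient Estimator

From now on, $\psi=\operatorname{Vec}$.

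**Lemma 7.1.** *The twelve components of $g(\cdot,\cdot;\breve x)$ form a basis of $V(\breve x)$.*

*Proof.* They are unbiased and independent. For centered $\alpha$, the matrix $J_\alpha$ is multiplication by the dual number $\int\operatorname{Sc}\breve n\,d\alpha$. Take $\alpha=\delta_{\breve n}+\delta_{\breve n^{-1}}-2n_0\delta_1$, with $\breve n$ near $1$ and $n_0'\ne0$. This shows that $\mathcal J$ contains multiplication by $\epsilon$, which is the matrix $\left(\begin{smallmatrix}0&0\\I&0\end{smallmatrix}\right)$.

If $p=0$, Lemma 5.2(b) now makes $Q_2$ zero and $Q_1,N$ skew-symmetric. Hence $\dim V(\breve x)\le6+3+3$. □

Fix a nondegenerate experiment, and use the coordinates $\zeta(\breve z)=\operatorname{Vec}(\breve z\breve x^{-1})$ near its calibration. Let $G$ be the Jacobian of $\mathbb Eg$ with respect to $\zeta$, and let $\Sigma=\mathbb E[gg^\top]$, both at $\breve z=\breve x$.

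The difference of the two blocks of $g$ is twice the summand in (4.1). The expected Jacobian of that summand is block triangular, with diagonal blocks $2K$. So $G$ has rank six. If $\Sigma$ is nonsingular, put
$$\Xi=(G^\top\Sigma^{-1}G)^{-1}.$$

Let $\breve x_m$ be the output of Algorithm 1. Let $\hat g$ and $\hat\Sigma$ be the sample means of $g$ and $gg^\top$ at $\breve x_m$. Let $\hat G$ be the Jacobian at $\xi=0$ of the sample mean of $g$ at $\exp(\xi)\breve x_m$. Define
$$\breve x_m^+=\exp\!\big(-(\hat G^\top\hat\Sigma^{-1}\hat G)^{-1}\hat G^\top\hat\Sigma^{-1}\hat g\big)\,\breve x_m .$$

By a *neighborhood* of the experiment we mean the following. Fix $\delta>0$ and finitely many integrable functions of $(\breve a,\breve b)$. Take all nondegenerate Vec-experiments in which the calibration and the means of these functions are within $\delta$ of their given values.

**Theorem 7.2.** *Consider a nondegenerate Vec-experiment with $\Sigma$ nonsingular, and let $Z\sim N(0,\Xi)$.*

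*(a) The error $\sqrt m\,\zeta(\breve x_m^+)$ converges in law to $Z$.*

*(b) Let $\ell\ge0$ be a bounded continuous loss with convex, centrally symmetric sublevel sets. For every neighborhood $\mathcal N$ of the experiment and every sequence of estimators $\hat\zeta_m$,*
$$\liminf_{m\to\infty}\ \sup_{\mathcal N}\ \mathbb E\,\ell\big(\sqrt m(\hat\zeta_m-\zeta)\big)\ \ge\ \mathbb E\,\ell(Z),$$
*where $\zeta$ is the coordinate of the calibration of the experiment in $\mathcal N$.*

*Proof.* (a) The function $g$ is a combination of finitely many square integrable functions of the data, with coefficients smooth in $\breve z$. Let $\hat g_0$ be its sample mean at $\breve x$. Theorem 4.1 and Taylor's formula give $\hat G\to G$, $\hat\Sigma\to\Sigma$ and
$$\hat g=\hat g_0+G\zeta(\breve x_m)+o_P(m^{-1/2}).$$
Hence $\zeta(\breve x_m^+)=-\Xi G^\top\Sigma^{-1}\hat g_0+o_P(m^{-1/2})$, and the central limit theorem applies.

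(b) Richter's theorem [17] states that the means of finitely many integrable functions can be reproduced by a finitely supported probability measure. Its support can be chosen in any given set of full measure. Apply it first to the state, and then to each error given the state. We obtain a finite mixture of atoms with the same $G$, $\Sigma$ and $\mathbb E[\vec r\,\vec r^{\,\top}]$, and the same means of the functions defining $\mathcal N$.

Mixing a small multiple of $\alpha_0$ into each error law makes the atoms regular. Call the resulting law $P_0$. Apply Lemma 5.1 to its support. By Lemma 7.1, $l=|F|-12$. For small $\lambda>0$ put
$$P_1=(1-l\lambda)P_0+\lambda\sum_{j=1}^l\pi_j .$$
Its matrices $G_1,\Sigma_1$, and its means of the given functions, can be made arbitrarily close to the original ones.

For $\breve z$ near $\breve x$, the atoms $\pi_j(\breve z)$ are independent and annihilate the twelve independent functions $g(\cdot,\cdot;\breve z)$ on $F$. They therefore form a basis of the annihilator of these functions. Consequently, every probability measure on $F$ near $P_1$ under which $g(\cdot,\cdot;\breve z)$ has mean zero can be written as
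$$(1-l\lambda)P_0(\breve z)+\sum_j\lambda_j\pi_j(\breve z),\qquad\lambda_j>0 .$$
It is the law of a nondegenerate experiment with calibration $\breve z$.

Write $g_\zeta$ for $g$ at the calibration with coordinate $\zeta$, and define
$$dP^\zeta=\big(1+t(\zeta)^\top g_0\big)\,dP_1,\qquad t(\zeta)=-\Big(\int g_\zeta g_0^\top dP_1\Big)^{-1}\int g_\zeta\,dP_1 .$$
For small $\zeta$, this is a probability measure with $\int g_\zeta\,dP^\zeta=0$. By the preceding paragraph, it is the law of an experiment in $\mathcal N$ with calibration coordinate $\zeta$.

This family is smooth and has a fixed finite support. Its score at $0$ is $-G_1^\top\Sigma_1^{-1}g_0$, so its Fisher information is $\mathcal I=G_1^\top\Sigma_1^{-1}G_1$. For such a family, the local asymptotic minimax theorem [20, Theorem 8.11] bounds the lower limit in (b) from below by the mean of $\ell$ under $N(0,\mathcal I^{-1})$. Letting the perturbations tend to zero gives $\mathcal I^{-1}\to\Xi$, which completes the proof. □

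## 8 Conclusion

We classified the charts of Definition 2.1 for which unknown, state-dependent errors of mean zero permit consistent hand-eye calibration. They form two explicit families, and the dual quaternion chart is the only member that respects inversion or changes of frame. For this chart, least squares in $\mathbb R^8$ is inconsistent under rotation errors, apart from one exceptional translation. The stationarity equation over the dual numbers gives a consistent closed-form estimator, and one further step is efficient when $\Sigma$ is nonsingular.

The negative part of the classification does not address error laws that are symmetric or that are the same for all motions. For the excluded charts, the size of the unavoidable ambiguity as a function of the noise level remains to be determined.
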